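# Minimax Federated Measurement of Demographic Disparity and Its Decomposition with Many Silos and Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated fairness audit estimates the Wasserstein disparity between $K$ sensitive groups from $n$ records held by $d$ silos, and splits it into mixture, barycentric, and interaction terms. The existing guarantee fixes $K$ and $d$, assumes regular densities, and depends on the smallest silo–group cell. We determine the optimal sampling error for all $n$, $K$, and $d$. When the quantile functions are $\beta$-Hölder, $0\le\beta\le1$, each of the three terms has minimax error of order
$$\min\Big\{1,\ n^{-1/2}+\Big(\frac{Kd}{n\log(Kd)}\Big)^{(1+\beta)/2}\Big\}.$$
The case $\beta=0$ covers all bounded scores. The quadratic disparity has the same rate with $K$ in place of $Kd$. For the $W_1$ disparity, regularity does not help. One protocol attains all these rates up to a discretization error $O(1/k)$. It uses one round, sends $k+1$ counts per silo and group, and does not need to know $\beta$. The lower bounds hold even when all records are pooled.

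## 1 Introduction

Audits of deployed scores often involve many institutions and finely divided demographic groups. The combined sample can then be large while most institutions hold few records from any given group. An auditor needs to know which population quantities remain measurable.

*Federated Measurement of Demographic Disparities from Quantile Sketches* (Anonymous, 2026), cited below as [FM], proposes the Wasserstein–Fréchet variance $G_p$ of the group score laws as the audit target. Its Theorem 4.1 gives a decomposition $G_2=V_{\rm mix}+V_{\rm bar}+R$. Its main guarantee, Proposition 3.3, states that for $p\in\{1,2\}$ a plug-in estimator built from $k$ quantiles per silo and group has error
$$O_{\mathbb P}\Big(\frac1k+\sqrt{\frac{\log k}{n_{\min}}}\Big).\tag{1}$$
Here $n_{\min}$ is the smallest positive silo–group count. Appendix D.5 of [FM] extends the analysis to the three terms of the decomposition. These statements require density bounds and fixed numbers $d$ of silos and $K$ of groups. If every cell is occupied, the sampling term in (1) is at least $\sqrt{Kd\log k/n}$.

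This paper removes the density assumption and the restriction on $K$ and $d$, and replaces the sampling term by the minimax rate.

### 1.1 Why small cells matter

The plug-in estimator counts sampling noise as disparity. Take $d=2$ and $K=n$ equally likely groups, and let the score be uniform on $[0,1]$ and independent of silo and group. All audit targets are zero. A fraction tending to $1/e$ of the records are alone in their group, and every quantile reported for such a group equals its single score. For every $k$, the estimator of [FM] therefore satisfies
$$\widehat G_{k,2}\ \ge\ \frac1n\min_z\sum_{i\text{ alone}}(Z_i-z)^2\ \xrightarrow{\ \mathbb P\ }\ \frac1{12e}.$$
In the same example, Theorem 3.1 estimates $G_2$ and all three terms with error $O(1/k+1/\log n)$.

### 1.2 Bias correction from threshold counts

A quantile function is an average of step functions, one for each score threshold. Each step is determined by the masses on the two sides of its threshold. We smooth the steps on the square-root scale of these masses, with a kernel for which the smoothed version has an exactly unbiased estimator.

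The estimate for a single group may be extremely noisy, so we do not try to recover its barycenter. We multiply independent estimates of the factors in that group's contribution, and let the noise cancel across groups. The bandwidth can then be set by the total number of cells $Kd$.

### 1.3 Relation to prior work

Bigot et al. (2018) bound the risk of empirical Wasserstein barycenters on the line. Peng et al. (2026) correct their sparse-sampling bias through binomial mixtures at each threshold, and also propose an estimator of the Fréchet variance. We use the same threshold-by-threshold viewpoint. The preprint arXiv:2612.35086 gives minimax rates for a barycenter and a quantile covariance kernel. These works concern one population of distributions. The decomposition studied here involves $K$ barycenters and $K$ mixtures with unknown weights, none of which need be individually estimable.

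Logarithmic gains over plug-in estimators are familiar for nonsmooth functionals (Lepski et al., 1999; Cai & Low, 2011; Valiant & Valiant, 2011; Wu & Yang, 2016) and for populations of binomial parameters (Vinayak et al., 2019). The closest result of this kind is the rate $\sqrt{N/(n\log n)}$ for the $L_1$ distance on $N$ symbols (Jiao et al., 2018). From this literature we take two strategies: estimating an approximant without bias, and comparing nearly indistinguishable priors. Our kernel adapts the deconvolution idea of Stefanski & Carroll (1990). Complex analysis is applied to Poisson mixtures by Polyanskiy & Wu (2019).

Mergeable histograms and cdfs are used for Wasserstein estimation by Basu & Chanda (2025) and Vauthier et al. (2026). Akbari et al. (2026) reduce the discretization error of one-dimensional sketches. Our subject is the sampling error.

### 1.4 Contributions

**A guarantee for every federation size.** Theorem 3.1 bounds the error for $G_1$, $G_2$, $V_{\rm mix}$, $V_{\rm bar}$, and $R$, with constants independent of $n$, $k$, $K$, and $d$. Ties and empty cells are allowed. Each silo sends as many scalars as in [FM].

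**Matching lower bounds.** Theorem 3.2 shows that the sampling term is optimal for each target, including its logarithm. Thus the number of silos does not affect the difficulty of measuring the disparity, but it does affect the difficulty of decomposing it.

Table 1: **Minimax sampling error**, up to constants and truncation at 1.

| Target | Arbitrary bounded scores | Lipschitz quantile functions |
|---|---|---|
| $G_1$ | $\sqrt{K/(n\log K)}$ | $\sqrt{K/(n\log K)}$ |
| $G_2$ | $\sqrt{K/(n\log K)}$ | $n^{-1/2}+K/(n\log K)$ |
| $V_{\rm mix}$, $V_{\rm bar}$, $R$ | $\sqrt{Kd/(n\log (Kd))}$ | $n^{-1/2}+Kd/(n\log (Kd))$ |

**Organization.** Section 2 defines the targets, Section 3 gives the protocol and the theorems, and Section 4 discusses limitations. The proofs are in Appendices A–C.

## 2 Audit targets

### 2.1 Data model and score laws

The records $(A_i,S_i,Z_i)$, $i\le n$, are i.i.d. from a law $P$ on $[d]\times\mathcal S\times[0,1]$, where $d\ge2$ and $K=|\mathcal S|\ge2$. Silo $j$ holds those with $A_i=j$. Labels of probability zero are allowed and contribute zero to population formulas.

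Let $\alpha_s=P(S=s)$ and $\pi_{j|s}=P(A=j\mid S=s)$. Let $Q_{j,s}$ be the quantile function of $Z$ given $(A,S)=(j,s)$. The law $\nu_s$ of $Z$ given $S=s$ has cdf $F_s$ and quantile function $Q_s^\times$. Unmarked norms and inner products are those of $L^2(0,1)$.

**Definition 2.1 (Regularity classes).** For $\beta\in[0,1]$ and $\kappa\ge1$, the class $\mathcal P_\beta(\kappa)$ consists of the laws for which every $Q_{j,s}$ and every $Q_s^\times$ satisfies
$$|Q(u)-Q(u')|\le\kappa|u-u'|^\beta,\qquad 0<u<u'<1 .$$

For $\beta=0$ there is no restriction. The condition with $\beta=1$ holds for a law supported on an interval on which its density is at least $1/\kappa$.

### 2.2 The disparity and its decomposition

Following [FM], put
$$G_p=\inf_\nu\sum_s\alpha_sW_p(\nu_s,\nu)^p,\qquad Q_s^*=\sum_j\pi_{j|s}Q_{j,s},\qquad Q^{\times*}=\sum_s\alpha_sQ_s^\times .$$
Then $G_2=\sum_s\alpha_s\|Q_s^\times-Q^{\times*}\|^2$. The terms of the decomposition are
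$$V_{\rm mix}=\sum_s\alpha_s\|Q_s^\times-Q_s^*\|^2,\quad V_{\rm bar}=\sum_s\alpha_s\|Q_s^*-Q^{\times*}\|^2,\quad R=G_2-V_{\rm mix}-V_{\rm bar}.$$

For $p=1$, the distance $W_1$ is the $L^1$ distance between cdfs, and the pointwise lower weighted median of cdfs is a cdf. Hence
$$G_1=\int_0^1\min_{t\in[0,1]}\sum_s\alpha_s|F_s(x)-t|\,dx.\tag{2}$$

### 2.3 Reduction to one functional

Partition the label set $[d]\times\mathcal S$ into *blocks* $g$. Let $\mathcal C$ and $\mathcal C'$ be two refinements, each dividing every block into at most $D$ *cells*. Let $N$ be $D$ times the number of blocks. With $Q_c$ the quantile function of the score in cell $c$, define
$$\Theta=\sum_g\frac1{P(g)}\Big\langle\sum_{c\in\mathcal C,\,c\subseteq g}P(c)Q_c,\ \sum_{c\in\mathcal C',\,c\subseteq g}P(c)Q_c\Big\rangle\in[0,1].\tag{3}$$
We need four instances. Below, "pairs" means silo–group pairs.

| Functional | Blocks | $\mathcal C$ | $\mathcal C'$ | $N$ |
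|---|---|---|---|---|
| $\Theta_1=\langle Q^{\times*},Q^{\times*}\rangle$ | one | groups | groups | $K$ |
| $\Theta_2=\sum_s\alpha_s\langle Q_s^*,Q^{\times*}\rangle$ | one | pairs | groups | $Kd$ |
| $\Theta_3=\sum_s\alpha_s\langle Q_s^*,Q_s^*\rangle$ | groups | pairs | pairs | $Kd$ |
| $\Theta_4=\sum_s\alpha_s\langle Q_s^*,Q_s^\times\rangle$ | groups | pairs | groups | $Kd$ |

Expanding the squares gives
$$G_2=\mathbb EZ^2-\Theta_1,\qquad V_{\rm mix}=\mathbb EZ^2+\Theta_3-2\Theta_4,\qquad V_{\rm bar}=\Theta_1-2\Theta_2+\Theta_3.\tag{4}$$

## 3 Federated audit from threshold counts

### 3.1 One-shot protocol

**Messages.** Let $x_\ell=(\ell-\frac12)/k$ for $\ell\in[k]$. For each group, each silo sends its number of records and its number of scores at most $x_\ell$, for every $\ell$. This is $K(k+1)$ scalars per silo. The messages determine the multiset of records with each score rounded to $k^{-1}\#\{\ell:x_\ell<Z\}$.

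**Splitting.** Put $\tau=n/6$. The server draws three independent Poisson$(\tau)$ numbers and takes disjoint random subsamples of those sizes from the rounded records. If the sizes sum to more than $n$, it outputs zero.

**Kernel.** Fix a symmetric random variable $\zeta$ whose characteristic function $\phi$ is infinitely differentiable and supported in $[-1,1]$. The normalized autocorrelation of an even smooth bump is such a function. The density of $\zeta$ is a Schwartz function. Write $\sigma^2=\mathbb E\zeta^2$, and define the bandwidth $h$ by $h^{-2}=1+\frac1{16}\log N$. For integers $a\ge0$, set
$$c_a(\xi)=\sum_{i=0}^a\frac{(-1)^i\,a!\,\xi^{2i}}{(a-i)!\,(2i)!},\qquad p_a(z)=\frac1{2\pi}\int_{\mathbb R}\phi(h\xi)c_a(\xi)\cos(\xi z)\,d\xi .$$
Let $\Pi_a$ be the image of the signed measure $p_a(z)\,dz$ under $z\mapsto z^2$.

**Estimates.** Suppose a subsample has $X_1$ scores at most $x_\ell$ and $X_2$ scores above $x_\ell$ in cell $c$. Put $\Gamma_{c,\ell}=\Pi_{X_1}\otimes\Pi_{X_2}$. For $y\in[0,\infty)^2$ and $t\in[0,1]$, let
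$$L_t(y)=ty_2-(1-t)y_1,\qquad \varphi_t(y)=(y_1+y_2)\mathbf 1\{L_t(y)>0\},$$
$$\widehat T_c(t)=\frac1k\sum_\ell\int\varphi_t\,d\Gamma_{c,\ell}.$$
Let $\widehat T_g$ be the sum of $\widehat T_c$ over the cells of $\mathcal C$ in block $g$, computed from the first subsample. Define $\widehat T_g'$ from $\mathcal C'$ and the second subsample. Let $X_g$ be the number of records of the third subsample in $g$. The server computes
$$\widehat\Theta=\frac1\tau\sum_g\langle\widehat T_g,\widehat T_g'\rangle\int\frac{\Pi_{X_g}(dy)}{y+Dh^2}\tag{5}$$
and clips it to $[0,1]$. It estimates $\mathbb EZ^2$ by the mean squared rounded score. It then applies (4) and the definition of $R$, so the estimates satisfy the decomposition exactly.

For $G_1$, take the groups as cells and $N=K$. Let $\mathcal T$ be the grid of mesh $1/\lceil\sqrt n\rceil$ on $[0,1]$. From the first subsample, compute
$$\widehat G_1=\frac1k\sum_\ell\min_{t\in\mathcal T}\frac1\tau\sum_s\int|L_t|\,d\Gamma_{s,\ell},\tag{6}$$
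again clipped to $[0,1]$.

### 3.2 Statistical guarantee

Write
$$\psi_\beta(n,N)=\min\Big\{1,\ \frac1{\sqrt n}+\Big(\frac N{n\log N}\Big)^{(1+\beta)/2}\Big\}.$$
Assign to each target $\Phi$ the rate
$$\psi_\Phi=\begin{cases}\psi_0(n,K),&\Phi=G_1,\\ \psi_\beta(n,K),&\Phi=G_2,\\ \psi_\beta(n,Kd),&\Phi\in\{V_{\rm mix},V_{\rm bar},R\}.\end{cases}$$

**Theorem 3.1 (Federated rate).** *There is a constant $C_\kappa$, depending only on $\kappa$, such that for all $n,k\ge1$, all $K,d\ge2$, all $\beta\in[0,1]$, and each of the five targets,*
$$\sup_{P\in\mathcal P_\beta(\kappa)}\mathbb E|\widehat\Phi-\Phi|\le C_\kappa\Big(\frac1k+\psi_\Phi\Big).$$

**Theorem 3.2 (Minimax optimality).** *There is an absolute constant $c>0$ such that, for the same parameters and targets and every $\kappa\ge1$,*
$$\inf_{\widetilde\Phi}\ \sup_{P\in\mathcal P_\beta(\kappa)}\mathbb E|\widetilde\Phi-\Phi|\ge c\,\psi_\Phi .$$
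*The infimum is over all estimators, possibly randomized, with access to the $n$ unrounded records.*

The proofs are in Appendices B and C. Together, the theorems show that the decomposition can be estimated uniformly consistently if and only if $Kd=o(n\log n)$. With Lipschitz quantile functions, it can be estimated at rate $n^{-1/2}$ if and only if $Kd=O(\sqrt n\log n)$. For fixed $K$, the error for $G_1$ and $G_2$ is $O(1/k+n^{-1/2})$, whatever the score laws and the number of silos.

**Role of the assumptions.** The protocol uses neither $\beta$ nor $\kappa$. The bound for $G_2$ uses regularity only of the group laws. For $\beta=1$, the laws in the lower bound have continuous densities bounded above and below by absolute constants on a common interval. Density assumptions of the kind made in [FM] therefore do not improve the rates. The hard instances for $V_{\rm mix}$, $V_{\rm bar}$, and $R$ all satisfy exact population demographic parity.

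## 4 Discussion and limitations

**Messages and resolution.** The protocol sends counts at fixed thresholds, whereas [FM] sends quantiles at fixed ranks. The number of scalars is the same, but Theorem 3.1 is proved only for counts. We retain the discretization term $1/k$ and do not claim that it is optimal.

**Theoretical scope.** Scores are bounded and one-dimensional. Smoothness beyond Lipschitz and the Cramér companion metric of [FM] are not treated. Constants are not optimized, and we make no claim about the size of the logarithmic gain at practical sample sizes.

**Privacy and disclosure.** Counts from small cells can reveal individual rounded scores. Our results concern accuracy and give no privacy guarantee.

## A Technical lemmas

Constants $C$ may change from line to line. They are absolute, except in Appendix B, where they may depend on $\kappa$. We write $\|Y\|_{\mathbb P}=(\mathbb EY^2)^{1/2}$. For $0<h\le1$, put $M=e^{1/h^2}$. Every fixed power of $1/h$ is $O(M^{1/4})$.

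### A.1 Unbiased smoothing of a Poisson mean

**Lemma A.1.** *For every integer $a\ge0$,*
$$\int d\Pi_a=1,\qquad\int y\,\Pi_a(dy)=a+\sigma^2h^2.$$
*If $X\sim\mathrm{Poisson}(\lambda)$, then $\mathbb E\,\Pi_X$ is the law of $(\sqrt\lambda+h\zeta)^2$, and*
$$\Big\|\int|y-\lambda|^i\,|\Pi_X|(dy)\Big\|_{\mathbb P}\le CM^{1/2}(1+\lambda)^{i/2},\qquad 0\le i\le4.\tag{7}$$

*Proof.* The Schwartz function $p_a$ has Fourier transform $\phi(h\xi)c_a(\xi)$. Its value and second derivative at zero give the two identities.

Comparing coefficients shows that $c_a''=\frac\xi2c_a'-ac_a$. Let $a\ge1$ and $\mathbf c=(c_a,c_a'/\sqrt a)$. Then $\mathbf c(0)=(1,0)$ and $(|\mathbf c|^2)'=\xi(c_a')^2/a$. Grönwall's inequality and parity give $|\mathbf c(\xi)|\le e^{\xi^2/4}$.

For smooth $\mathbf v=(v_1,v_2)$, the differential equation gives $(\mathbf v\cdot\mathbf c)'=(\mathcal A\mathbf v+\sqrt a\,\mathcal B\mathbf v)\cdot\mathbf c$, where
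$$\mathcal A\mathbf v=(v_1',\ v_2'+\xi v_2/2),\qquad\mathcal B\mathbf v=(-v_2,v_1).$$
Since $\mathcal B^2=-\mathrm{Id}$,
$$(\partial_\xi^2+a)(\mathbf v\cdot\mathbf c)=\big([\mathcal A^2+\sqrt a(\mathcal A\mathcal B+\mathcal B\mathcal A)]\mathbf v\big)\cdot\mathbf c .$$
Apply this six times, starting from $\mathbf v=(\phi(h\xi),0)$. The resulting vector is supported on $|\xi|\le1/h$ and bounded by $Ca^3h^{-12}$. Fourier inversion gives
$$|a-z^2|^6|p_a(z)|\le Ca^3h^{-13}M^{1/4},\qquad |p_a(z)|\le Ch^{-1}M^{1/4}.$$
Hence $|p_a(z)|\le CM^{1/2}(1+|z^2-a|/\sqrt a)^{-6}$. Because $|z^2-a|/\sqrt a\ge\big||z|-\sqrt a\big|$, integration yields
$$\int\Big(1+\frac{|y-a|}{\sqrt{a+1}}\Big)^4|\Pi_a|(dy)\le CM^{1/2}.$$
This also holds for $a=0$, since $\Pi_0$ is the law of $h^2\zeta^2$.

The integral in (7) is therefore at most $CM^{1/2}(\sqrt{X+1}+|X-\lambda|)^i$. Poisson moment bounds give (7).

Finally, the $i$th factorial moment of $X$ is $\lambda^i$, so $\mathbb Ec_X(\xi)=\cos(\xi\sqrt\lambda)$. Thus $\mathbb Ep_X$ is the density of $\pm\sqrt\lambda+h\zeta$ with an independent uniform sign. Squaring and using the symmetry of $\zeta$ identifies $\mathbb E\Pi_X$. By (7), Fubini's theorem applies to integrands of at most quartic growth. ∎

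### A.2 Nearly indistinguishable Poisson mixtures

Let $v(z)=c_0(\sin(z/10)/z)^{10}$, normalized so that $\sum_{i\in\mathbb Z}v(i)=1/4$. Put $w_i=v(i-1)+2v(i)+v(i+1)$. These weights sum to one and have a finite eighth moment. For $f$ of at most linear growth,
$$\sum_i(-1)^iw_if(i)=\sum_i(-1)^iv(i)\,[2f(i)-f(i-1)-f(i+1)].\tag{8}$$
In particular, $\sum_i(-1)^iw_i=0$ and $\sum_i(-1)^iw_i|i|=-2v(0)\ne0$. For $\epsilon\in\{-1,0,1\}$, define the probability measure
$$\mu_\epsilon=\frac34\delta_0+\frac14\sum_i(1+\epsilon(-1)^i)w_i\delta_i .$$

**Lemma A.2.** *Let $r\in\mathbb R$ and $0<h^2\le1/2$. The three mixtures of $\mathrm{Poisson}(h^2(r+I)^2)$ over $I\sim\mu_\epsilon$ are within total variation distance $Ce^{-1/(2h^2)}$ of each other.*

*Proof.* For a sequence $f$ with $|f|\le1$, let $u(z)=e^{-z^2}\sum_{a\ge0}f(a)z^{2a}/a!$. For real $z$, this is the mean of $f$ under Poisson$(z^2)$. The function $u$ is entire, and
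$$|u(z)|\le e^{|z|^2-\operatorname{Re}z^2}=e^{2(\operatorname{Im}z)^2}.$$
By (8), it suffices to bound $\sum_i(-1)^iv(i)u(h(r'+i))$ uniformly in real $r'$. This is the sum of the residues of $\pi v(z)u(h(r'+z))/\sin(\pi z)$.

Integrate over rectangles with horizontal sides $\operatorname{Im}z=\pm Y$, where $Y=1/(2h^2)\ge1$, and vertical sides at half-integers tending to $\pm\infty$. On these contours $|v(z)|\le Ce^Y|z|^{-10}$. On the vertical sides $|\sin\pi z|\ge1$, so their contributions tend to zero. On the horizontal sides $|\sin\pi z|\ge\sinh\pi Y$. The sum is therefore at most $Ce^{Y+2h^2Y^2-\pi Y}\le Ce^{-Y}$ in absolute value. ∎

## B Proofs for the federated protocol

By Chebyshev's inequality, the three subsample sizes sum to more than $n$ with probability at most $2/n$. All outputs are bounded. At a cost $O(1/n)$ in risk, we may therefore treat the subsamples as independent Poisson processes with intensity $\tau P$.

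For a cell $c$ with score cdf $F_c$, let $\lambda_c=\tau P(c)$, taking $F_c=0$ if $\lambda_c=0$. Define
$$T_c(t)=\frac{\lambda_c}k\sum_\ell\mathbf 1\{F_c(x_\ell)<t\},\qquad J_c(t)=\int_0^tT_c,\qquad\widehat J_c(t)=\int_0^t\widehat T_c .$$
Since $F_c(x)<t$ is equivalent to $x<Q_c(t)$, we have $|T_c-\lambda_cQ_c|\le\lambda_c/(2k)$. Let $T_g$ and $T_g'$ be the sums over the cells of $\mathcal C$ and $\mathcal C'$ in $g$, and let $\Lambda_g=\tau P(g)$. With $0/0=0$,
$$\Big|\Theta-\frac1\tau\sum_g\frac{\langle T_g,T_g'\rangle}{\Lambda_g}\Big|\le\frac1k.\tag{9}$$

Errors will be measured by the concave function
$$B_h(\lambda)=h^2+h^{1+\beta}\lambda^{(1-\beta)/2}+h\sqrt\lambda/k .$$
We write $B_1$ for this expression at $h=1$. Its square lies between the concave function $1+\lambda^{1-\beta}+\lambda/k^2$ and three times that function. Thus Jensen's inequality applies to $B_1^2$ up to a factor of three.

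### B.1 One cell

**Lemma B.1.** *Let $\lambda=\lambda_c$. The function $\mathbb E\widehat T_c$ is nondecreasing, with values in $[0,\lambda+2\sigma^2h^2]$. Moreover, for every $t\in[0,1]$,*
$$|\mathbb E\widehat J_c(t)-J_c(t)|\le CB_h(\lambda),\tag{10}$$
$$\operatorname{Var}\widehat J_c(t)\le C\big(\lambda+M^2B_1(\lambda)^2\big),\tag{11}$$
$$\mathbb E\|\widehat T_c-\mathbb E\widehat T_c\|^2\le CM^2(1+\lambda)B_1(\lambda).\tag{12}$$

*Proof.* **One threshold.** Fix $\ell$ and write $\theta=F_c(x_\ell)$ and $\Gamma=\Gamma_{c,\ell}$. The counts $X=(X_1,X_2)$ are independent Poisson variables with means $a=(\lambda\theta,\lambda(1-\theta))$. By Lemma A.1, $\mathbb E\Gamma$ is a probability measure under which $y_1+y_2$ has mean $\lambda+2\sigma^2h^2$. Since $\varphi_t$ increases with $t$, the first assertion follows.

Put $\eta(y)=|y_1-a_1|+|y_2-a_2|$. For $0\le i\le3$, Lemma A.1 gives
$$\mathbb E\int\eta^i\,d\Gamma\le C(h^2+h\sqrt\lambda)^i,\qquad\Big\|\int\eta^i\,d|\Gamma|\Big\|_{\mathbb P}\le CM(1+\lambda)^{i/2}.\tag{13}$$

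Define $\Delta_t$ by
$$\int_0^t\varphi_u(y)\,du=(L_t(y))_+=\mathbf 1\{t>\theta\}L_t(y)+\Delta_t(y).$$
The linear part integrates exactly:
$$\int L_t\,d\Gamma=\lambda(t-\theta)+L_t(X-a)+(2t-1)\sigma^2h^2.\tag{14}$$
Its middle term is centered and has variance at most $\lambda$.

Since $|L_t(y)-\lambda(t-\theta)|\le\eta$,
$$0\le\Delta_t\le\eta\,\mathbf 1\{\eta\ge\lambda|t-\theta|\}\le\min\Big\{\eta,\frac{\eta^3}{\lambda^2(t-\theta)^2}\Big\},$$
$$|\varphi_t(y)-\varphi_t(a)|\le\eta+\lambda\min\Big\{1,\frac{\eta^2}{\lambda^2(t-\theta)^2}\Big\}.$$
Inside a minimum, a ratio with zero denominator is read as $+\infty$. Let $\omega_h(x)=\min\{1,h^2/(\lambda x^2)\}$. Apply (13), using only the first entry of the minimum when $\lambda\le h^2$ for (15), and when $\lambda\le1$ for (16) and (17). This gives
$$0\le\mathbb E\int\Delta_t\,d\Gamma\le C\big(h^2+h\sqrt\lambda\,\omega_h(t-\theta)\big),\tag{15}$$
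$$\Big\|\int\Delta_t\,d\Gamma\Big\|_{\mathbb P}\le CM\big(1+\sqrt\lambda\,\omega_1(t-\theta)\big),\tag{16}$$
$$\Big\|\int\varphi_t\,d\Gamma-\varphi_t(a)\Big\|_{\mathbb P}\le CM\big(1+\sqrt\lambda+\lambda\,\omega_1(t-\theta)\big).\tag{17}$$

**Thresholds with $\theta\in\{0,1\}$.** If $\theta=0$, then $X_1=0$ and $y_1$ has the law of $h^2\zeta^2$. Also $\Delta_t\le y_1$. For $t>0$, the inequality $L_t(y)\le0$ forces $y_1+y_2\le y_1/t$, so
$$|\varphi_t(y)-\lambda|\le2\eta+\min\{\lambda,y_1/t\}.$$
The case $\theta=1$ is the same with $y_2$ and $1-t$. In both cases, (15) and (16) hold without their $\omega$ terms, and the last term of (17) can be replaced by $\min\{\lambda,|t-\theta|^{-1}\}$.

**Averaging over thresholds.** Suppose $x<x'$ and both $F_c(x)$ and $F_c(x')$ lie in $(0,1)\cap[t-\delta,t+\delta]$. We have $Q_c(F_c(x))\le x$, and $Q_c(u)>x'$ for $u>F_c(x')$. Hence $x'-x\le\kappa(2\delta)^\beta$. The fraction of thresholds of this kind is at most $\kappa(2\delta)^\beta+1/k$.

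Let
$$\bar\omega_h(t)=\frac1k\sum_{\ell:\,0<F_c(x_\ell)<1}\omega_h(t-F_c(x_\ell)).$$
This vanishes if $\lambda=0$. Otherwise, $\omega_h(x)=\int_0^1\mathbf 1\{|x|\le h/\sqrt{\lambda u}\}\,du$ gives $\bar\omega_h\le4\kappa(h/\sqrt\lambda)^\beta+1/k$. Thus
$$h\sqrt\lambda\,\bar\omega_h(t)\le CB_h(\lambda),$$
and likewise at $h=1$. Averaging (14)–(16) over $\ell$, with Minkowski's inequality for the standard deviation, proves (10) and (11).

For (12), average (17) over $\ell$, square, and integrate in $t$. Since $\sqrt\lambda\int\bar\omega_1\le4$, we have $\lambda^2\int\bar\omega_1^2\le C\lambda B_1(\lambda)$. The remaining thresholds are handled by $\int_0^1\min\{\lambda,1/t\}^2dt\le2\lambda$. This bounds $\mathbb E\|\widehat T_c-T_c\|^2$, and centering can only decrease it. ∎

### B.2 The reciprocal of a block mass

**Lemma B.2.** *Let $X\sim\mathrm{Poisson}(\Lambda)$ and $\Lambda_+=\Lambda+Dh^2$. Then $U=\int\Lambda_+(y+Dh^2)^{-1}\Pi_X(dy)$ satisfies*
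$$|\mathbb EU-1|\le Ch^2/\Lambda_+,\qquad\operatorname{Var}U\le C(\Lambda+M^2)/\Lambda_+^2 .$$

*Proof.* With $x=y-\Lambda$, the integrand equals
$$1-\frac x{\Lambda_+}+\frac{x^2}{\Lambda_+(\Lambda_++x)}.$$
We always have $\Lambda_++x\ge h^2$. Distinguishing whether $|x|\le\Lambda_+/2$, the last term is at most
$$\frac{2x^2}{\Lambda_+^2}+\frac{4x^4}{h^2\Lambda_+^3}.$$
Under $\mathbb E\Pi_X$, the variable $x$ has mean $\sigma^2h^2$ and fourth moment at most $Ch^4\Lambda_+^2$. This proves the first bound.

The linear term integrates to $-(X-\Lambda+\sigma^2h^2)/\Lambda_+$, which has variance $\Lambda/\Lambda_+^2$. By (7) and $1+\Lambda\le\Lambda_+/h^2$, the integral of the last term has $\|\cdot\|_{\mathbb P}$-norm at most $CM^{1/2}h^{-6}/\Lambda_+\le CM/\Lambda_+$. ∎

### B.3 Proof of Theorem 3.1 for the quadratic targets

Fix a block and drop its index. Its summand in (5) is $U\Sigma$, where $\Sigma=\langle\widehat T,\widehat T'\rangle/\Lambda_+$. The variables $U$, $\widehat T$, and $\widehat T'$ are independent. Put $\bar T=\mathbb E\widehat T$ and $\bar T'=\mathbb E\widehat T'$. The functions $T,T',\bar T,\bar T'$ are nondecreasing, with values in $[0,C\Lambda_+]$.

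For any deterministic function $q$ with these two properties, the set $\{q>z\}$ is an interval from some $u_z$ to $1$, possibly empty. Hence
$$\langle f,q\rangle=\int_0^{C\Lambda_+}\Big(\int_0^1f-\int_0^{u_z}f\Big)dz.\tag{18}$$

**Bias.** Write $\langle\bar T,\bar T'\rangle-\langle T,T'\rangle=\langle\bar T-T,\bar T'\rangle+\langle T,\bar T'-T'\rangle$. By (18), (10), and Jensen's inequality over the at most $D$ cells,
$$\big|\mathbb E\Sigma-\langle T,T'\rangle/\Lambda_+\big|\le CDB_h(\Lambda/D).$$
Since $\langle T,T'\rangle\le\Lambda^2$, replacing $\Lambda_+$ by $\Lambda$ in the denominator costs at most $Dh^2$. Since $|\mathbb E\Sigma|\le C\Lambda_+$, Lemma B.2 gives $|\mathbb EU-1|\,|\mathbb E\Sigma|\le Ch^2$. Therefore
$$\big|\mathbb E(U\Sigma)-\langle T,T'\rangle/\Lambda\big|\le CDB_h(\Lambda/D).\tag{19}$$

**Variance.** Put $\mathcal V=DB_1(\Lambda/D)^2\ge1$. For either partition, $\sum_cB_1(\lambda_c)^2\le3\mathcal V$. We have
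$$\Lambda_+(\Sigma-\mathbb E\Sigma)=\langle\widehat T-\bar T,\bar T'\rangle+\langle\bar T,\widehat T'-\bar T'\rangle+\langle\widehat T-\bar T,\widehat T'-\bar T'\rangle .$$
Distinct cells are independent. By (18), Minkowski's inequality, and (11), each of the first two terms has second moment at most $C\Lambda_+^2(\Lambda+M^2\mathcal V)$.

By (12) and $\sum_c(1+\lambda_c)\le\Lambda_+/h^2$,
$$\mathbb E\|\widehat T-\bar T\|^2\le CM^2h^{-2}\Lambda_+\sqrt{\mathcal V},$$
and the same holds for $\widehat T'$. Cauchy–Schwarz and independence bound the second moment of the third term by $CM^4h^{-4}\Lambda_+^2\mathcal V$. Thus $\operatorname{Var}\Sigma\le C(\Lambda+M^5\mathcal V)$.

Lemma B.2 and $\Lambda_+\ge h^2$ give $|\mathbb EU|\le C$ and $(1+\Lambda)\operatorname{Var}U\le CM^3$. Consequently,
$$\operatorname{Var}(U\Sigma)=\big[(\mathbb EU)^2+\operatorname{Var}U\big]\operatorname{Var}\Sigma+(\mathbb E\Sigma)^2\operatorname{Var}U\le C(\Lambda+M^8\mathcal V).\tag{20}$$

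**Summing over blocks.** The $N/D$ blocks are independent, and $\sum_g\Lambda_g=\tau$. Our bandwidth gives $M^8\le CN^{1/2}$. By (19), (20), and Jensen's inequality, the sum over blocks has bias at most $CNB_h(\tau/N)$ and standard deviation at most
$$C\big(\sqrt\tau+N^{3/4}B_1(\tau/N)\big)\le C\big(\sqrt\tau+NB_h(\tau/N)\big).$$
The last step uses $N^{-1/4}\le Ch^2$ and $h^2B_1\le B_h$.

Let $\delta=h\sqrt{N/\tau}$, so that $\delta^2\le96N/(n\log N)$. Dividing by $\tau$ and using (9),
$$\mathbb E|\widehat\Theta-\Theta|\le C\big(k^{-1}+n^{-1/2}+\delta^2+\delta^{1+\beta}+\delta/k\big).$$
If $\delta\le1$, this is at most $C(1/k+\psi_\beta(n,N))$. If $\delta>1$, the same bound follows from clipping. The estimate of $\mathbb EZ^2$ has expected error at most $1/k+n^{-1/2}$. Now apply (4) and $\psi_\beta(n,K)\le C\psi_\beta(n,Kd)$. ∎

### B.4 Proof of Theorem 3.1 for $G_1$

The integrand of (2) has total variation at most one in $x$, and the objective is 1-Lipschitz in $t$. Discretizing both variables costs at most $1/k+n^{-1/2}$.

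Fix $\ell$ and let $\theta_s=F_s(x_\ell)$. It remains to bound
$$\mathbb E\max_{t\in\mathcal T}\Big|\sum_s\Big(\int|L_t|\,d\Gamma_{s,\ell}-\lambda_s|t-\theta_s|\Big)\Big|.\tag{21}$$
For group $s$ we have $|L_t|=\pm L_t+2\Delta_t$, with the plus sign exactly when $t>\theta_s$.

Order the groups by $\theta_s$. The sum of the centered terms from (14) is then a bounded combination of partial sums of independent centered Poisson counts. Doob's inequality bounds its expected maximum by $C\sqrt\tau$. The constant terms in (14) and the means in (15) contribute at most $C(Kh^2+h\sqrt{K\tau})$.

For the centered remainders, bound the squared maximum by the sum of squares over $\mathcal T$. We have $\lambda_s\sum_{t\in\mathcal T}\omega_1(t-\theta_s)\le C\sqrt{n\lambda_s}$. Independence and (16) therefore bound their contribution by
$$CM\big[\sqrt n\,(K+\sqrt{K\tau})\big]^{1/2}\le C\big[M^2h^{-2}\sqrt n+h^2(K+\sqrt{K\tau})\big].$$
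Since $M^2h^{-3}\le C\sqrt K$, the quantity (21) is at most $C\tau(\delta+\delta^2)$, where $\delta=h\sqrt{K/\tau}$. Divide by $\tau$, average over $\ell$, and use clipping when $\delta>1$. ∎

## C Proof of the lower bounds

We prove Theorem 3.2. The symbols $h,L,b,g,m$ are defined afresh here. We construct laws whose Hölder constants are bounded by an absolute constant $\kappa_0$. Dividing all scores by $\kappa_0$ then puts them in $\mathcal P_\beta(1)$ and multiplies each target by $\kappa_0^{-1}$ or $\kappa_0^{-2}$.

### C.1 A family of score laws

Fix a $C^1$ function $\chi:[0,1]\to[0,\frac18]$ with $\chi(0)=\chi(1)=0$, $|\chi'|\le1$, and $\chi=\frac18$ on $[\frac14,\frac34]$. For $\theta\in[0,1]$, let
$$\Psi_\theta(u)=u+(\theta-\tfrac12)\chi(u).$$
Its slope lies in $[\frac12,\frac32]$. Given an increasing bijection $q$ of $[0,1]$, let $\rho_\theta$ have cdf $\Psi_\theta\circ q^{-1}$ and quantile function $q_\theta=q\circ\Psi_\theta^{-1}$. Then
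$$\rho_\theta=(1-\theta)\rho_0+\theta\rho_1,\qquad q_{1/2}=q.$$
Whenever every group has law $\rho_{1/2}$, we have $G_2=0$ and
$$V_{\rm mix}=V_{\rm bar}=-R/2=\sum_s\alpha_s\|Q_s^*-q\|^2.\tag{22}$$

### C.2 The parametric term

Take $q(u)=u$ and $t\in[0,\frac12]$. For $G_p$, let $P_t$ have two equally likely groups with laws $\rho_{1/2\pm t}$ and an independent silo label. For the decomposition, use two equally likely silos with these laws and an independent group label.

Each target is zero at $t=0$ and is a nonzero absolute constant at $t=\frac12$. For (22), this holds because
$$\|q\|^2=\tfrac12(\|q_0\|^2+\|q_1\|^2)>\|\tfrac12(q_0+q_1)\|^2 .$$
Divide $[0,\frac12]$ into $\lceil\sqrt n\rceil$ equal steps. Across some step $[t,t']$, the target changes by at least $c/\sqrt n$. The chi-square divergence between $P_t$ and $P_{t'}$ is at most $2(t-t')^2\le1/(2n)$. By Pinsker's inequality, their $n$-fold products have total variation distance at most $\frac12$. Le Cam's two-point bound gives risk at least $c/\sqrt n$.

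Let $m=\lfloor d/2\rfloor$. Put $N=K$ for $G_p$, and $N=Km\in[Kd/3,Kd/2]$ for the decomposition. If $N$ is below any fixed absolute constant, the bound just proved is already of order $\psi_\Phi$. We may therefore assume that $N$ is large.

### C.3 A quantile function with narrow ramps

Let $L\ge8$ be a constant to be fixed later, and set
$$h^{-2}=4\log N,\qquad r=\max\big\{L,\ h^{-1}\sqrt{100n/N}\big\},\qquad b=\lceil(r/L)^\beta\rceil\le2r/L .$$
Let $H$ be a nondecreasing $C^1$ function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $H'\le2$. Take
$$q(u)=\frac u2+\frac1{2b}\sum_{i=1}^bH\Big(rL\Big(u-\frac38-\frac i{8b}\Big)\Big).$$
An interval of length $x\le1$ meets at most $2+8bx$ ramps. The increment of $q$ over it is therefore at most
$$5x+b^{-1}\min\{1,2rLx\}\le(5+2L^2)x^\beta.\tag{23}$$
So every $q_\theta$ is $\beta$-Hölder with constant $10+4L^2$.

**Lemma C.1.** *Let $\theta=\frac12+\frac y{2r}$ and $\theta'=\frac12+\frac{y'}{2r}$ lie in $[0,1]$. Then*
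$$rb\|q_\theta-q_{\theta'}\|^2\le C(1+|y-y'|)^2.$$
*As $L\to\infty$, uniformly in $r\ge L$, in $\beta$, and in bounded $y,y'$,*
$$64rb\|q_\theta-q_{\theta'}\|^2=|y-y'|+o(1).$$

*Proof.* The cdfs show that $\|q_\theta-q_{\theta'}\|_{L^1}\le|\theta-\theta'|$. Also $|\Psi_\theta^{-1}-\Psi_{\theta'}^{-1}|\le|\theta-\theta'|$, so (23) bounds the supremum norm by $5|\theta-\theta'|+1/b$. Multiplying these two bounds proves the first claim.

For bounded $y,y'$, the linear part of $q$ contributes $O(1/r)=o((rb)^{-1/2})$ to the norm. On the ramp part, composition with $\Psi_\theta^{-1}$ is exactly translation by $y/(16r)$. The ramps have width $1/(rL)$ and spacing at least $L/(16r)$. For large $L$, the difference of the two translates is therefore a sum of $b$ disjointly supported functions, each with squared norm
$$\frac1{4b^2}\Big(\frac{|y-y'|}{16r}+O\Big(\frac1{rL}\Big)\Big).$$
Summing proves the second claim. ∎

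### C.4 Three priors on federations

There are $N$ *units*. For $G_p$, a unit is a group. For the decomposition, form $m$ disjoint pairs of silos, and let a unit be a group together with one pair.

Each unit receives an independent index $I\sim\mu_\epsilon$. Given the indices, it independently generates Poisson$(h^2r^2)$ records of type $0$ and Poisson$(h^2(r+I)^2)$ records of type $1$. A record of type $z$ is completed as follows.

- For $G_p$, its score has law $\rho_z$ and its silo is uniform and independent.
- For the decomposition, it goes with equal probability to the first silo of the pair with score law $\rho_z$, or to the second with score law $\rho_{1-z}$.

Let $P$ be the normalized intensity of this process. A unit with index $i$ has mass proportional to $g_i$ and a share $\theta_i$ of type $1$, where
$$g_i=\frac{r^2+(r+i)^2}{2r^2},\qquad\theta_i=\frac{(r+i)^2}{r^2+(r+i)^2}.$$
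For $G_p$, its score law is $\rho_{\theta_i}$. For the decomposition, its two silos have equal masses and laws $\rho_{\theta_i}$ and $\rho_{1-\theta_i}$. Every group then has law exactly $\rho_{1/2}$, so (22) applies.

The data depend on the indices only through the $N$ counts of type $1$. By Lemma A.2, the three marginal laws of the data are within total variation distance $N\cdot CN^{-2}=C/N$.

### C.5 Separation of the targets

Limits below are taken as $\min\{L,N\}\to\infty$, uniformly in all other parameters. Put $y_i=2r(\theta_i-\frac12)$. For fixed $i$, we have $y_i\to i$ and $g_i\to1$. For all $i$,
$$|y_i|\le C|i|,\qquad\tfrac12\le g_i\le C(1+|i|)^2.$$
Any average of the variables $g_I$ is at least $\frac12$ and tends to $1$ in mean square. Let $\bar g$ be the average over all units, and let $I,I'$ be independent with law $\mu_\epsilon$.

**The target $G_1$.** By (2), $G_1=c_\chi\min_t\sum_s\alpha_s|\theta_{I_s}-t|$, where $c_\chi=\int_0^1\chi\circ q^{-1}\ge\frac1{32}$. With probability tending to one, the groups with index zero carry more than half the mass. The minimum is then attained at $t=\frac12$. Since $\alpha_s=g_{I_s}/(N\bar g)$, dominated convergence and the law of large numbers give
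$$2rG_1/c_\chi=\mathbb E|I|+o_{\mathbb P}(1).\tag{24}$$

**The target $G_2$.** We have
$$G_2=\frac1{2N^2\bar g^2}\sum_{s,s'}g_{I_s}g_{I_{s'}}\|q_{\theta_{I_s}}-q_{\theta_{I_{s'}}}\|^2.$$
By Lemma C.1 and dominated convergence, $64rb$ times each summand differs from $|I_s-I_{s'}|$ by $o(1)$ in mean absolute value. The average of the latter variables has variance $O(1/N)$. Thus
$$64rb\,G_2=\tfrac12\mathbb E|I-I'|+o_{\mathbb P}(1).\tag{25}$$

**The decomposition.** Let $I_{js}$, $j\le m$, be the indices in group $s$, and let $\bar g_s$ be the average of their $g$-values. Put $f_i=g_i[\frac12(q_{\theta_i}+q_{1-\theta_i})-q]$. Then (22) becomes
$$V_{\rm mix}=\frac1{Km^2}\sum_s\frac1{\bar g\,\bar g_s}\sum_{j,j'\le m}\langle f_{I_{js}},f_{I_{j's}}\rangle .$$
Polarizing Lemma C.1 gives, for bounded $y,y'$,
$$64rb\langle q_\theta-q,q_{\theta'}-q\rangle=\tfrac12(|y|+|y'|-|y-y'|)+o(1).$$
Hence $128rb\langle f_i,f_{i'}\rangle\to\min\{|i|,|i'|\}$. The first part of the lemma gives $\sqrt{rb}\,\|f_i\|\le C(1+|i|)^3$.

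The factors $1/(\bar g\bar g_s)$ are at most $4$ and tend to $1$ in mean square. Dominated convergence and Cauchy–Schwarz show that $128rb\,V_{\rm mix}$ differs by $o(1)$ in mean absolute value from
$$\frac1{Km^2}\sum_s\sum_{j,j'\le m}\min\{|I_{js}|,|I_{j's}|\}.$$
Changing one index from $i$ to $i'$ changes this average by at most $2|i-i'|/N$. Its variance is therefore $O(1/N)$ by the Efron–Stein inequality. We obtain
$$128rb\,V_{\rm mix}=\frac1m\mathbb E|I|+\Big(1-\frac1m\Big)\mathbb E\min\{|I|,|I'|\}+o_{\mathbb P}(1).\tag{26}$$

**Dependence on the prior.** The deterministic terms in (24)–(26) are polynomials of degree at most two in $\epsilon$. Let $\gamma_i=(-1)^iw_i/4$ be the coefficient of $\epsilon$ in $\mu_\epsilon(\{i\})$.

- The function $\mathbb E|I|$ is affine with slope $-v(0)/2\ne0$. This covers (24), and (26) when $m=1$.
- In $\frac12\mathbb E|I-I'|=\int\mathbb P(I\le x)\mathbb P(I>x)\,dx$, the coefficient of $\epsilon^2$ is $-\int(\sum_{i\le x}\gamma_i)^2dx<0$.
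- In $\mathbb E\min\{|I|,|I'|\}=\int_0^\infty\mathbb P(|I|>x)^2dx$, it is $\int_0^\infty(\sum_{|i|>x}\gamma_i)^2dx\ge\gamma_0^2$. For $m\ge2$, the coefficient in (26) is therefore at least $\gamma_0^2/2$.

In every case, two of the three priors give deterministic terms that differ by at least a positive absolute constant.

### C.6 Completion of the proof

Fix $L$ to be a large absolute constant, and let $N$ exceed a large absolute constant. For each target, we then have two priors with the following properties.

1. The marginal laws of the data are within total variation distance $0.1$.
2. There are two centers at distance $\Delta$ such that, under each prior, the target lies within $\Delta/4$ of the corresponding center with probability at least $0.9$.

Here $\Delta\ge c/r$ for $G_1$, and $\Delta\ge c/(rb)\ge c'r^{-1-\beta}$ for the other targets.

Given the indices, the number of records is Poisson with mean at least $Nh^2r^2\ge100n$. It is below $n$ with probability at most $0.02$. Otherwise, $n$ randomly chosen records form an i.i.d. sample from $P$.

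Apply any estimator to these records and select the nearer center, choosing arbitrarily if there are too few records. By property 1, the selection is wrong with probability at least $0.45$ under one of the priors. Under that prior, the estimator is applied and errs by at least $\Delta/4$ with probability at least $0.45-0.1-0.02>\frac14$. Its worst-case risk is therefore at least $\Delta/16$.

Finally, $r^2=\max\{L^2,\ 400n\log N/N\}$. Thus
$$\Delta\ge c\min\Big\{1,\Big(\frac N{n\log N}\Big)^{(1+\beta)/2}\Big\},$$
with $\beta$ replaced by $0$ for $G_1$. Together with Section C.2, this proves Theorem 3.2. ∎
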